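\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Exponent for Black-Box Marginal MAP\\
with Replicates and Exact Counting Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal MAP problems with $m$ decision variables can be approximated by
oracle queries that contain $T$ replicates of the model. The
$\mathtt{XOR\_MMAP}$ algorithm of Xue et al.\ reaches a constant factor with
an NP oracle and a number of replicates linear in $m$. We determine what $T$
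replicates can achieve in the black-box setting when the oracle counts
solutions \emph{exactly}. If there are enough summation variables, every
randomized adaptive algorithm that receives $L$ bits of answers has
approximation factor at least
$\frac{1}{2e}\bigl(2^m/(64L)^3\bigr)^{1/(2T)}$. We also give a polynomial-time
algorithm with factor $\frac14\bigl(2^{(m+4)/(2T)}+3\bigr)$. The optimal
exponent is therefore $m/(2T)$, and a constant factor at polynomial cost
requires $\Theta(m)$ replicates even with a \#P oracle. For deterministic
algorithms whose replicates share their decision variables, we show that the
optimal exponent is $m/T$, twice as large. The main tool is a signed
distribution whose tensor powers stay bounded on every counting query with $T$
replicates.
\end{abstract}

\section{Introduction}

The Marginal MAP (MMAP) problem asks for the largest value of
$\sum_x w(a,x)$ over decisions $a\in\{0,1\}^m$. It arises whenever a choice
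must be made before some uncertainty is resolved, and its exact version is
complete for $\mathrm{NP}^{\mathrm{PP}}$ \cite{PD}.

Two approaches approximate it with weaker oracles, and both rely on
\emph{replicates}, that is, copies of $w$ inside one query. Xue, Li, Ermon,
Gomes and Selman \cite{Xue} put random parity constraints on each of $T$
replicates and pass the result to an NP oracle. Their algorithm
$\mathtt{XOR\_MMAP}$ has a constant approximation factor once $T$ is linear in
$m$. Fremont, Rabe and Seshia \cite{FRS} work with the conjunction of $T$
replicates, which raises each sum to the power $T$ and loses a factor of about
$2^{m/T}$.

Replicates account for the size of the queries in both approaches. Xue et al.\
give three variants of their algorithm that reduce $T$, and their experiments
on weighted models use only $T=3$. This raises the question of how good a
guarantee a given number of replicates can provide. It is also natural to try
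a stronger oracle. Exact counts can be subtracted from one another, or reduced
modulo any integer, so they might make most replicates unnecessary.

We answer these questions for black-box algorithms, which use $w$ only as a
gate in their queries. Our results are summarized below. Here $L$ is the total
length of the oracle's answers. The lower bounds on the factor $K$ assume
$KT<2^n$, where $n$ is the number of summation variables. A query is
\emph{aligned} if its replicates share the same $a$, as they do in
\cite{Xue,FRS}. Both of our algorithms use aligned queries and run in time
polynomial in $m,n,T$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
With an exact counting oracle & Lower bound on $K$ & Achieved $K$\\
\midrule
Randomized, arbitrary queries
 & $\frac1{2e}\Bigl(\frac{2^m}{(64L)^3}\Bigr)^{1/(2T)}$
 & $\frac14\bigl(2^{(m+4)/(2T)}+3\bigr)$\\
Deterministic, aligned queries
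 & $\frac1{2e}\Bigl(\frac{2^m}{12m^2L^2}\Bigr)^{1/T}$
 & $\frac14\bigl(2^{(m+2)/T}+3\bigr)$\\
\bottomrule
\end{tabular}
\end{center}

For polynomial $L$ and $\log m\ll T\ll m$, the two bounds in each row differ by
a factor $e/2+o(1)$, about $1.36$. The first row shows that no black-box
variant of $\mathtt{XOR\_MMAP}$ with polynomial cost keeps a constant factor
with $o(m)$ replicates, even if a \#P oracle replaces the NP oracle. The two
rows together show that, for aligned queries, randomness halves the exponent.

Earlier lower bounds fall into three categories. The first concerns
Merlin--Arthur games, which are essentially MMAP problems with a constant gap.
Diehl \cite{Diehl} and Watson \cite{Watson} showed that black-box simulations
of these games by Arthur--Merlin games and by PP machines, respectively, need
quadratic overhead. A PP machine compares one count with a threshold. We allow
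exponentially many adaptive counts, each returned in full, and we track the
approximation factor.

The second category is the case $T=1$, in which a query is a linear
measurement of the table of $w$. Here the trade-off $L\approx 2^m/K^2$ is
familiar from data streams \cite{AMS,SS,BJKS}, as is the deterministic
trade-off $L\approx 2^m/K$ \cite{CK}. These results depend on $L$ more sharply
than ours. They divide the input among parties who each see only their own
part, which does not apply to polynomials of higher degree.

The third category is number-on-the-forehead communication, in which $T+1$
players can evaluate any polynomial of degree $T$ \cite{HG}. The disjointness
bounds of Sherstov \cite{She} and of Rao and Yehudayoff \cite{RY} therefore
give hardness for factors below $1+1/T$. This simulation does not reach larger
factors, because for each $a$ some player sees a $T/(T+1)$ fraction of the
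solutions. We borrow the repeated use of Cauchy--Schwarz from this literature
\cite{BNS,She,RY}. Our new step is to apply it to signed distributions for
which it loses nothing, and to take convex hulls after every application. This
combines different partitions of the variables and reaches arbitrary gaps.

\section{Preliminaries}

{\bf Problem Definition}\quad Let $\mathcal A=\{0,1\}^m$,
$\mathcal X=\{0,1\}^n$ and $N=2^m$, where $m,n\ge1$. For
$w:\mathcal A\times\mathcal X\to\{0,1\}$, write $\#w(a)=\sum_xw(a,x)$ and
$\OPT=\max_a\#w(a)$. We regard $w$ as a table with one \emph{row} for each $a$.
For $K\ge1$, a \emph{$K$-approximation} is a number $V$ with
$V\le\OPT\le KV$. A randomized algorithm must be correct with probability at
least $2/3$ for every $w$.

\medskip\noindent
{\bf Counting Queries}\quad A \emph{query with $T$ replicates} is a Boolean
circuit $\varphi^w(y)$ on inputs $y\in\{0,1\}^\ell$, with at most $T$ gates that
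evaluate $w$ and any number of ordinary gates. The oracle returns the number of
$y$ with $\varphi^w(y)=1$. The \emph{cost} of the query is $\ell+1$, the length
of the answer. The query is \emph{aligned} if $y=(a,y')$ and all $w$-gates have
first argument $a$.

A \emph{$(T,L)$-algorithm}, for integers $T,L\ge1$, accesses $w$ only through
such queries, of total cost at most $L$ on every run. It may be adaptive, and
its own computation is unrestricted. Satisfiability queries and single
evaluations of $w$ are special cases. For instance, $\mathtt{XOR\_MMAP}$ has
cost at most $n(m+nT+1)$. The model excludes solvers that exploit the clauses
or the graph structure of $w$.

For fixed $y$, the value $\varphi^w(y)$ is computed by a decision tree of depth
at most $T$ in the entries of $w$. Hence every answer is an integer-valued
polynomial of degree at most $T$ in these entries. For an aligned query it is a
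sum of such polynomials, each involving one row. A deterministic
$(T,L)$-algorithm has at most $2^L$ \emph{transcripts} (sequences of queries
and answers), since the concatenated answers form a prefix-free set of strings
of length at most $L$.

\medskip\noindent
{\bf Polynomials}\quad The Chebyshev polynomial $\Ch_T$ has degree $T$,
satisfies $|\Ch_T|\le1$ on $[-1,1]$, increases on $[1,\infty)$, and satisfies
$\Ch_T(\cosh t)=\cosh(Tt)$. The Markov brothers' inequality states that a real
polynomial $p$ of degree at most $d$, with $|p|\le M$ on an interval of length
$\lambda$, has $|p'|\le2d^2M/\lambda$ on that interval. See \cite{Riv}.

\section{Bounds on the Approximation Factor}

\subsection{Lower Bound}

Our main result is the following.

\begin{thm}\label{thm:lower}
Let $KT<2^n$. If a randomized $(T,L)$-algorithm outputs a $K$-approximation to
the Marginal MAP problem, then
\[
(64L)^3\,(2eK)^{2T}\ \ge\ 2^m .
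\]
\end{thm}

The hard instances vanish outside $k$ fixed columns, where $T<k\le2^n$, so each
row is a string $z_a\in\{0,1\}^k$. Call a row \emph{light} if it has at most $T$
ones, and \emph{full} if it equals $1^k$. In the problem $\Gap(k,T)$, every row
is promised to be light or full, and we must decide whether some row is full.
Put
\begin{equation}\label{eq:r}
r(k,T)=2^T\binom kT,\qquad\text{so that}\qquad
r(k,T)=r(k-1,T)+2\,r(k-1,T-1).
\end{equation}

Here is the idea of the proof. Imagine that each row is independently full
with a \emph{negative} probability $-\delta$, and light otherwise. The event
that no row is full then has ``probability'' $(1+\delta)^N$. We will choose the
distribution of the light rows so that every transcript still has
``probability'' at most $1$ in absolute value. A correct deterministic
algorithm therefore needs $(1+\delta)^N$ transcripts. Randomized algorithms are
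handled by viewing the acceptance probability as a polynomial in the
probability of a full row. The main task is to make $\delta$ as large as about
$r(k,T)^{-2}$.

A \emph{signed distribution} on a Boolean cube is a real function whose values
sum to $1$.

\begin{defi}\label{def:G}
Let $\G_0$ consist of all signed distributions on Boolean cubes. For $T\ge1$, a
signed distribution $\nu$ is \emph{$T$-split} if its coordinates can be divided
into two possibly empty groups, $z=(u,v)$, so that
\begin{align}
\nu(u,v)&=\pi(v)\,\kappa(u|v),\label{eq:split1}\\
\pi(v)\,\kappa(u|v)\,\kappa(u'|v)&=\sigma(u,u')\,\nu_{u,u'}(v)
\label{eq:split2}
\end{align}
for all $u,u',v$. Here $\pi$ is a probability distribution, each
$\kappa(\cdot|v)$ is a signed distribution, $\sigma\ge0$, and each
$\nu_{u,u'}$ belongs to $\G_{T-1}$. On each cube, $\G_T$ is the convex hull of
the $T$-split signed distributions.
\end{defi}

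Summing \eqref{eq:split2} over $u,u',v$ shows that $\sigma$ is a probability
distribution. Every probability distribution belongs to $\G_T$: take $u$ empty
and use induction on $T$. Appending a coordinate that is fixed to $0$ preserves
membership in $\G_T$, since the new coordinate can be placed in $u$. We write
$\G_T^+$ for the set of non-negative multiples of members of $\G_T$. On each
cube it is closed under addition and contains all non-negative functions.

\begin{lem}\label{lem:tensor}
Let $\nu_1,\dots,\nu_N\in\G_T$, possibly on different cubes. For every real
polynomial $P(z_1,\dots,z_N)$ of total degree at most $T$,
\[
\Bigl|\sum_z e^{iP(z)}\prod_{a=1}^N\nu_a(z_a)\Bigr|\le1 .
\]
\end{lem}

\begin{proof}
We use induction on $T$. If $T=0$, then $P$ is constant and the sum has modulus
$1$. Let $T\ge1$. The sum is linear in each $\nu_a$, so we may assume that each
$\nu_a$ is $T$-split. Write $z_a=(u_a,v_a)$, $u=(u_a)_a$ and $v=(v_a)_a$. Let
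$\pi,\kappa,\sigma,\nu_{u,u'}$ now denote the products over $a$ of the objects
in Definition~\ref{def:G}. Since $\pi$ is a probability distribution and
$\kappa$ is real, Cauchy--Schwarz and \eqref{eq:split2} give
\begin{align*}
\Bigl|\sum_v\pi(v)\sum_u\kappa(u|v)e^{iP(u,v)}\Bigr|^2
&\le\sum_v\pi(v)\Bigl|\sum_u\kappa(u|v)e^{iP(u,v)}\Bigr|^2\\
&=\sum_{u,u'}\sigma(u,u')\sum_v\nu_{u,u'}(v)\,e^{i(P(u,v)-P(u',v))}.
\end{align*}
Fix $u,u'$. In $P(u,v)-P(u',v)$ the monomials involving only $v$ cancel, so the
difference has degree at most $T-1$ in $v$. Also, $\nu_{u,u'}$ is a product of
members of $\G_{T-1}$. By induction each inner sum has modulus at most $1$. The
lemma follows because $\sigma$ is a probability distribution.
\end{proof}

Next we construct a member of $\G_T$ that is negative at the full row and is
otherwise supported on light rows. Let $D_k$ be the point mass at $1^k$.

\begin{lem}\label{lem:construct}
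For all $k\ge T\ge0$ there is a function $\mu\ge0$ on $\{0,1\}^k$, supported on
strings with at most $T$ ones and of total mass $2r(k,T)^2$, such that
$\mu-D_k\in\G_T^+$.
\end{lem}

\begin{proof}
If $T=0$, put mass $2$ on $0^k$. If $k=T$, take $\mu=2r(k,T)^2D_k$. For
$k>T\ge1$ we use induction on $k$. Let $\mu_1$ and $\mu_2$ be the functions for
$(k-1,T)$ and $(k-1,T-1)$, and set
\[
\alpha=r(k-1,T),\qquad\beta=r(k-1,T-1),\qquad
\eta=\frac{2\beta}{\alpha},\qquad c=\frac{1+\eta}{\eta}.
\]
Write $z=(u,v)$ with $u$ a single bit, and let $\one=1^{k-1}$. Note that
$\mu_2(\one)=0$, because $k-1>T-1$. Define
\[
\tilde\pi=4c\,\mu_2+\eta D_{k-1},\qquad
\bigl(\kappa(0|v),\kappa(1|v)\bigr)=
\begin{cases}(1/2,\ 1/2)&v\ne\one,\\ (c,\ -1/\eta)&v=\one.\end{cases}
\]
Then $\tilde\pi\ge0$, and each $\kappa(\cdot|v)$ sums to $1$. Consider the
function $v\mapsto\tilde\pi(v)\kappa(u|v)\kappa(u'|v)$. It is non-negative when
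$u=u'$, and it equals $c(\mu_2-D_{k-1})$ when $u\ne u'$. In both cases it lies
in $\G_{T-1}^+$. After dividing by the mass of $\tilde\pi$, the function
$\psi(u,v)=\tilde\pi(v)\kappa(u|v)$ is therefore $T$-split, and so
$\psi\in\G_T^+$. Its values are
\[
\psi(1,\one)=-1,\qquad\psi(0,\one)=1+\eta,\qquad
\psi(u,v)=2c\,\mu_2(v)\quad(v\ne\one).
\]
It remains to move the mass at $(0,\one)$ to light strings. Define
$\psi'(0,v)=\mu_1(v)-D_{k-1}(v)$ and $\psi'(1,v)=0$. This function is in
$\G_T^+$, since it arises from $\mu_1-D_{k-1}$ by appending a coordinate fixed
to $0$. Hence $\G_T^+$ contains
\[
\psi+(1+\eta)\psi'=\mu-D_k,\qquad\text{where}\quad
\mu(u,v)=2c\,\mu_2(v)+(1+\eta)(1-u)\,\mu_1(v).
\]
The function $\mu$ is non-negative and has the required support. By
\eqref{eq:r}, its mass is
\[
4c\cdot2\beta^2+(1+\eta)\cdot2\alpha^2
=2(1+\eta)\Bigl(\frac{4\beta^2}{\eta}+\alpha^2\Bigr)
=2(\alpha+2\beta)^2=2r(k,T)^2 .\qedhere
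\]
\end{proof}

The last lemma passes from signed distributions to algorithms. Its use of the
Markov brothers' inequality follows the polynomial method of Nisan and Szegedy
\cite{NS}.

\begin{lem}\label{lem:gap}
If a randomized $(T,L)$-algorithm solves $\Gap(k,T)$, then
$N\le(64L)^3\,r(k,T)^2$.
\end{lem}

\begin{proof}
Let $r=r(k,T)$ and $\delta=1/(2r^2-1)\le1$. Suppose that the inequality fails.
Then
\begin{equation}\label{eq:assume}
\delta N>2^{17}L^3 .
\end{equation}
Take $\mu$ from Lemma~\ref{lem:construct}. For complex $s$, define
\[
\nu_s=(1-s)\frac{\mu}{2r^2}+sD_k,\qquad
F(s)=\sum_zf(z)\prod_a\nu_s(z_a),
\]
where $f(z)$ is the probability that the algorithm reports a full row on input
$z$. Both $\nu_1=D_k$ and $\nu_{-\delta}=(\mu-D_k)/(2r^2-1)$ belong to $\G_T$.
For $s\in[0,1]$, the polynomial $F(s)$ is the acceptance probability when each
row is independently full with probability $s$, and light otherwise. Hence
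\begin{equation}\label{eq:real}
0\le F\le1\ \text{ on }[0,1],\qquad F(0)\le\tfrac13,\qquad
F(3/N)\ge\tfrac23(1-e^{-3}).
\end{equation}

\textbf{Claim 1:} If $s_a\in\{-\delta,1\}$ for every $a$, then
$\bigl|\sum_zf(z)\prod_a\nu_{s_a}(z_a)\bigr|\le2^L$.

Fix the algorithm's random choices. Consider a transcript whose queries have
polynomials $P_1,\dots,P_t$ and answers $c_1,\dots,c_t$. An input $z$ produces
this transcript exactly when $P_j(z)=c_j$ for all $j$. Since the values are
integers, the indicator of this event is
\[
\int_{[0,1]^t}\exp\Bigl(2\pi i\sum_j\theta_j\,(P_j(z)-c_j)\Bigr)\,d\theta .
\]
By Lemma~\ref{lem:tensor}, its sum against $\prod_a\nu_{s_a}(z_a)$ has modulus
at most $1$. Add over the at most $2^L$ accepting transcripts, and then average
over the random choices.

\textbf{Claim 2:} Let $R=\sqrt{\delta L/N}$. Then $|F(s)|\le(2e)^L$ for all
complex $s$ with $|s|\le R$.

We have
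$\nu_s=\frac{1-s}{1+\delta}\,\nu_{-\delta}+\frac{s+\delta}{1+\delta}\,\nu_1$.
Expanding the product over the rows and applying Claim~1 gives
\[
|F(s)|\le2^L\Bigl(\frac{|1-s|+|s+\delta|}{1+\delta}\Bigr)^N .
\]
By \eqref{eq:assume}, $R\le\delta/2$. So $\mathrm{Re}(1-s)\ge1/2$ and
$\mathrm{Re}(s+\delta)\ge\delta/2$. The inequality
$|\zeta|\le\mathrm{Re}\,\zeta+(\mathrm{Im}\,\zeta)^2/(2\,\mathrm{Re}\,\zeta)$,
valid for $\mathrm{Re}\,\zeta>0$, now yields
\[
|1-s|+|s+\delta|\le1+\delta+|s|^2+|s|^2/\delta=(1+\delta)(1+|s|^2/\delta).
\]
Therefore $|F(s)|\le2^Le^{NR^2/\delta}=(2e)^L$, which proves the claim.

\smallskip
Let $p$ be the Taylor polynomial of $F$ at $0$ of degree $L+1\le2L$. By Claim~2
and Cauchy's estimates, on the interval $[0,R/8]$ we have
\[
|F-p|\le(2e)^L\sum_{j\ge L+2}8^{-j}\le\frac1{56}.
\]
Thus $|p-\frac12|\le\frac{29}{56}$ on this interval, and the Markov brothers'
inequality gives
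\[
|p'|\le\frac{2(2L)^2}{R/8}\cdot\frac{29}{56}<\frac{33.2\,L^2}{R}.
\]
By \eqref{eq:assume}, $NR=\sqrt{\delta NL}>362L^2$. So $3/N$ lies in the
interval, and
\[
p(3/N)-p(0)<3\cdot33.2/362<0.28 .
\]
On the other hand $p(0)=F(0)$, so \eqref{eq:real} gives
\[
p(3/N)-p(0)\ge\tfrac23(1-e^{-3})-\tfrac1{56}-\tfrac13>0.28 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor KT\rfloor+1$, so that $KT<k\le2^n$. A $K$-approximation $V$
satisfies $V\le T$ when all rows are light, and $V\ge k/K>T$ when some row is
full. The algorithm therefore solves $\Gap(k,T)$. Since $T!\ge e(T/e)^T$,
\begin{equation}\label{eq:rbound}
r(k,T)\le\frac{2^T(KT+1)^T}{T!}\le\frac{e\,(2KT)^T}{T!}\le(2eK)^T .
\end{equation}
The theorem follows from Lemma~\ref{lem:gap}.
\end{proof}

The theorem also applies, with $L+n+1$ in place of $L$, to algorithms that
return a decision $a$ with $\#w(a)\ge\OPT/K$. One more query computes
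$\#w(a)$.

\subsection{An Algorithm with the Same Exponent}

\begin{thm}\label{thm:upper}
For all $m,n,T\ge1$ there is a randomized algorithm that makes $O(nT)$
non-adaptive aligned queries with $T$ replicates, runs in time polynomial in
$m,n,T$, and outputs a $K$-approximation with
\[
K=\cosh^2\Bigl(\frac{(m+4)\ln2}{4T}\Bigr)\le\frac{2^{(m+4)/(2T)}+3}{4}.
\]
\end{thm}

The algorithm combines two known tools: Chebyshev amplification of low-order
counts, as in Linial and Nisan \cite{LN}, and the second-moment estimator of
Alon, Matias and Szegedy \cite{AMS}. A random parity constraint splits the
decisions into two groups. When we subtract the two counts, the poor decisions
largely cancel, and their total contribution falls from $N$ to about $\sqrt N$.

\begin{proof}
Let $h$ be a uniformly random polynomial of degree at most $2$ in
$a_1,\dots,a_m$ over $\mathbb F_2$. Thus $h(a)=0$ is one parity constraint on
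the bits of $a$ and their pairwise products. The values of $h$ are uniform and
$4$-wise independent, because a product of two affine functions can equal $1$
at any given point and $0$ at any three others.

For $0\le j\le T$ and $b\in\{0,1\}$, ask for the number of solutions of
\[
[h(a)=b]\ \wedge\ w(a,x^{(1)})\wedge\dots\wedge w(a,x^{(j)}).
\]
Subtracting the two answers gives $\sum_a(-1)^{h(a)}\#w(a)^j$. For an integer
threshold $1\le\tau\le2^n$, put $g_\tau(a)=\Ch_T(2\#w(a)/\tau-1)$. By
linearity we can compute $S_\tau=\sum_a(-1)^{h(a)}g_\tau(a)$ for any $\tau$.

Let $\Phi_\tau=\sum_ag_\tau(a)^2$. Four-wise independence gives
$\E S_\tau^2=\Phi_\tau$ and $\mathrm{Var}(S_\tau^2)\le2\Phi_\tau^2$. The
average of $S_\tau^2$ over $32$ independent choices of $h$ is therefore within
$\Phi_\tau/2$ of $\Phi_\tau$ with probability at least $3/4$. Let
$\hat\Phi_\tau$ be the median of $O(n)$ such averages. By the Chernoff and
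union bounds, with probability at least $2/3$ we have
$|\hat\Phi_\tau-\Phi_\tau|\le\Phi_\tau/2$ for all $2^n$ thresholds. Assume that
this holds.

Say that $\tau$ \emph{passes} if $\hat\Phi_\tau>2N$. If $\OPT\le\tau$, then
$\Phi_\tau\le N$ and $\tau$ fails. If $\OPT\ge K\tau$, then
\[
\Phi_\tau\ge\Ch_T(2K-1)^2=\cosh^2\bigl(\tfrac12(m+4)\ln2\bigr)>4N,
\]
and $\tau$ passes.

The answers for $j=1$ reveal whether $\OPT=0$, in which case we return $0$.
Otherwise run a binary search from $\tau_-=0$ and $\tau_+=2^n$, replacing
$\tau_-$ by a midpoint that passes and $\tau_+$ by a midpoint that fails. This
maintains $\tau_-<\OPT\le K\tau_+$. When $\tau_+=\tau_-+1$, the number $\tau_+$
is a $K$-approximation.
\end{proof}

\subsection{Deterministic Case}

Without randomness, aligned queries cannot benefit from this cancellation.

\begin{thm}\label{thm:det}
For deterministic algorithms with aligned queries, the following hold.
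\begin{itemize}
\item With $T$ queries of $T$ replicates each, one can compute in polynomial
time a $K$-approximation with
$K=\cosh^2\bigl(\frac{(m+2)\ln2}{2T}\bigr)\le\frac14(2^{(m+2)/T}+3)$.
\item If $KT<2^n$, then every such $(T,L)$-algorithm that outputs a
$K$-approximation satisfies $12m^2L^2(2eK)^T\ge2^m$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Claim 1:} Query $\sum_a\#w(a)^j$ for $j=1,\dots,T$, and let $\tau$ pass
if $\sum_ag_\tau(a)>N$. If $\OPT\le\tau$, then $\tau$ fails. If
$\OPT\ge K\tau$, then one term is at least $\cosh((m+2)\ln2)>2N$ and the others
are at least $-1$, so $\tau$ passes. Finish by binary search as above.

\textbf{Claim 2:} We write the effect of filling one row as a sum of at most
$r(k,T)$ differences between light rows, and we cancel each difference on its
own set of other rows. The full proof is in the Appendix.
\end{proof}

\subsection{Extension to the Weighted Case}

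The lower bounds apply to weighted models, which include binary ones. For the
upper bounds, suppose that $w$ takes values in $\{0,1,\dots,2^l\}$. Let
$w'(a,(x,y))$ indicate that $y<w(a,x)$, where $y$ is an $l$-bit integer. Then
$\#w'(a)=\sum_xw(a,x)$, and one replicate of $w'$ uses one replicate of $w$.
Both algorithms therefore keep their approximation factors, with $n+l$ in
place of $n$.

\section{Consequences}

We first state what the bounds mean for algorithms of polynomial cost.

\begin{crl}
Let $m\le n\le m^{O(1)}$, and consider randomized black-box algorithms with an
exact counting oracle and cost $m^{O(1)}$.
\begin{itemize}
\item For fixed $T$, the factor $O(2^{m/(2T)})$ is achievable, and every
achievable factor is at least $2^{m/(2T)}/m^{O(1)}$.
\item If $T=\omega(\log m)$ and $T=o(m)$, the factor
$(\frac14+o(1))\,2^{m/(2T)}$ is achievable, and every achievable factor is at
least $(\frac1{2e}-o(1))\,2^{m/(2T)}$.
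\item For fixed $K>1$, a $K$-approximation is achievable with $O(m)$
replicates, and it requires $T\ge(1-o(1))\,m/(2\log_2(2eK))$.
\end{itemize}
\end{crl}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. In the case $KT\ge2^n$,
which Theorem~\ref{thm:lower} excludes, we have $KT\ge2^m$ and all three lower
bounds are immediate.
\end{proof}

For example, with three replicates the best worst-case factor is $2^{m/6}$, up
to a polynomial in $m$.

Our second consequence concerns the power sums $Z_p=\sum_a\#w(a)^p$, which
interpolate between counting and Marginal MAP. A conjunction of $T$ replicates
computes $Z_T$. The largest power that can be approximated at polynomial cost
is exactly $2T$.

\begin{crl}
Fix $T$, and let $n\ge m$. A randomized algorithm with $T$ replicates and cost
$O(m+n)$ can $2$-approximate $Z_{2T}$. For each fixed real $p>2T$, a randomized
$(T,L)$-algorithm that $2$-approximates $Z_p$ has
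$L=\Omega\bigl(2^{(1-2T/p)m/3}\bigr)$.
\end{crl}

\begin{proof}
The square of $\sum_a(-1)^{h(a)}\#w(a)^T$ has mean $Z_{2T}$ and variance at
most $2Z_{2T}^2$. An average of $54$ independent copies is within $Z_{2T}/3$ of
$Z_{2T}$ with probability at least $2/3$. Return $3/4$ of this average.

For the lower bound, put $K=(2N)^{1/p}$ and $k=\lfloor KT\rfloor+1$, which is
at most $2^n$ for large $m$. If all rows are light, then $Z_p\le NT^p$. If some
row is full, then $Z_p\ge k^p>2NT^p$. So the algorithm solves $\Gap(k,T)$.
Lemma~\ref{lem:gap} and \eqref{eq:rbound} give
$(64L)^3\ge N(2e)^{-2T}(2N)^{-2T/p}$.
\end{proof}

\section{Conclusion}

For black-box algorithms of polynomial cost with an exact counting oracle, and
with enough summation variables, the optimal exponent of the approximation
factor for Marginal MAP is $m/(2T)$. For deterministic algorithms with aligned
queries it is $m/T$. In particular, the linear number of replicates in
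$\mathtt{XOR\_MMAP}$ is necessary in this setting, even with a much stronger
oracle.

Two questions remain open. For a factor $1+\varepsilon$ with
$0<\varepsilon\le1$, Theorem~\ref{thm:upper} uses $O(m/\sqrt\varepsilon)$
replicates, whereas our lower bound stays at $\Omega(m)$ as $\varepsilon\to0$.
We also do not know whether queries that are not aligned let a deterministic
algorithm beat the exponent $m/T$.

{\small
\begin{thebibliography}{99}
\bibitem{AMS} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of
approximating the frequency moments. \emph{JCSS}, 58(1), 1999.
\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols,
pseudorandom generators for logspace, and time-space trade-offs. \emph{JCSS},
45(2), 1992.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An
information statistics approach to data stream and communication complexity.
\emph{JCSS}, 68(4), 2004.
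\bibitem{CK} A.~Chakrabarti and S.~Kale. Strong fooling sets for multi-player
communication with applications to deterministic estimation of stream
statistics. In \emph{FOCS}, 2016.
\bibitem{Diehl} S.~Diehl. Lower bounds for swapping Arthur and Merlin. In
\emph{APPROX-RANDOM}, 2007.
\bibitem{FRS} D.~J. Fremont, M.~N. Rabe and S.~A. Seshia. Maximum model
counting. In \emph{AAAI}, 2017.
\bibitem{HG} J.~H{\aa}stad and M.~Goldmann. On the power of small-depth
threshold circuits. \emph{Computational Complexity}, 1, 1991.
\bibitem{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion.
\emph{Combinatorica}, 10(4), 1990.
\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as
real polynomials. \emph{Computational Complexity}, 4, 1994.
\bibitem{PD} J.~D. Park and A.~Darwiche. Complexity results and approximation
strategies for MAP explanations. \emph{JAIR}, 21, 2004.
\bibitem{RY} A.~Rao and A.~Yehudayoff. Simplified lower bounds on the
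multiparty communication complexity of disjointness. In \emph{CCC}, 2015.
\bibitem{Riv} T.~J. Rivlin. \emph{Chebyshev Polynomials}. Wiley, second
edition, 1990.
\bibitem{SS} M.~Saks and X.~Sun. Space lower bounds for distance approximation
in the data stream model. In \emph{STOC}, 2002.
\bibitem{She} A.~A. Sherstov. Communication lower bounds using directional
derivatives. \emph{JACM}, 61(6), 2014.
\bibitem{Watson} T.~Watson. Quadratic simulations of Merlin--Arthur games.
\emph{ACM Transactions on Computation Theory}, 12(2), 2020.
\bibitem{Xue} Y.~Xue, Z.~Li, S.~Ermon, C.~P. Gomes and B.~Selman. Solving
Marginal MAP problems with NP oracles and parity constraints. In \emph{NIPS},
2016. arXiv:1610.02591.
\end{thebibliography}
}

\section*{Appendix}

\subsection*{Proof of Claim 2 of Theorem~\ref{thm:det}}

Let $k=\lfloor KT\rfloor+1$ and $r=r(k,T)$. As before, the algorithm solves
$\Gap(k,T)$. By \eqref{eq:rbound}, it suffices to derive a contradiction from
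the assumption $N>12m^2L^2r$.

\medskip\noindent
{\bf Step 1: Interpolation from Light Rows.}\quad
There is a formula, valid for all polynomials $P$ of degree at most $T$ on
$\{0,1\}^k$, that writes $P(1^k)$ as a sum of at most $r(k,T)$ terms
$\pm P(\rho)$, where each $\rho$ has at most $T$ ones. One term suffices if
$T=0$ or $k=T$. Otherwise write $P(1^k)=P(0,1^{k-1})+Q(1^{k-1})$, where
$Q(v)=P(1,v)-P(0,v)$ has degree at most $T-1$, and use induction and
\eqref{eq:r}.

Taking $P$ constant shows that the formula has one more plus sign than minus
signs. Hence there are light rows $\rho_i^0,\rho_i^1$ for $i=1,\dots,q$, with
$1\le q\le r$, such that every $P$ of degree at most $T$ satisfies
\begin{equation}\label{eq:interp}
P(1^k)-P(0^k)=\sum_{i=1}^q\bigl(P(\rho_i^1)-P(\rho_i^0)\bigr).
\end{equation}

\noindent
{\bf Step 2: A Random Input.}\quad
Put $B=6m^2Lq$. Since $(L+1)B<N$, we can fix $L+1$ disjoint blocks of $B$ rows.
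All other rows are $0^k$. Independently in each block, draw a
\emph{configuration} as follows. Choose a uniformly random \emph{pivot} row and
set it to $0^k$. Give every other row $a$ of the block an independent uniform
type $i_a\in\{1,\dots,q\}$ and an independent uniform bit $b_a$, and set it to
$\rho_{i_a}^{b_a}$. All rows of the resulting input are light.

Fix a transcript of the algorithm. Its queries are aligned, so together they
form a vector-valued function $P(z)=\sum_aP_a(z_a)$, where each $P_a$ has
degree at most $T$. Their total cost is at most $L$, so $P$ takes at most $2^L$
values over all inputs. Let
\[
\Delta(a,i)=P_a(\rho_i^1)-P_a(\rho_i^0).
\]
In a block with pivot $a_0$, say that a set $J$ of non-pivot rows
\emph{cancels} $i$ if the bits in $J$ can be reset so that $P$ changes by
$-\Delta(a_0,i)$. A superset of such a set also cancels $i$. Call the block
\emph{good} if it contains disjoint sets $J_1,\dots,J_q$ such that $J_i$
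cancels $i$. This depends only on the configuration of that block.

If some block is good, perform all $q$ cancellations in it and make its pivot
full. By \eqref{eq:interp}, the value of $P$ is unchanged. So if the random
input produced our transcript, then a valid input with a full row would produce
it too, which is impossible.

Steps 3 and 4 show that each block is good with probability at least $1/2$. The
blocks are independent, so the random input produces our transcript with
probability at most $2^{-L-1}$. There are at most $2^L$ transcripts, and their
probabilities sum to $1$. This gives the contradiction.

\medskip\noindent
{\bf Step 3: One Cancellation.}\quad
Consider one block. A \emph{$\theta$-random set} contains each non-pivot row
independently with probability $\theta$. We claim that, for a random
configuration, a uniform $i\in\{1,\dots,q\}$ and a $\theta$-random set $J$ with
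$0<\theta\le1$,
\begin{equation}\label{eq:cancel}
\Pr[J\text{ does not cancel }i]\le\frac{2L}{\theta B}.
\end{equation}
Give the pivot the type $i$, and condition on the set $S=J\cup\{a_0\}$ and on
the types of its rows. The pivot is then uniform in $S$, and the bits of the
other rows of $S$ are uniform.

For a uniform $b\in\{0,1\}^S$, let $Y=\sum_{a\in S}b_a\Delta(a,i_a)$. Up to a
fixed shift, $Y$ is a value of $P$, so it takes at most $2^L$ values. Let $p_a$
be the probability that the value of $Y$ determines $b_a$. With $H$ denoting
entropy in bits,
\[
|S|-L\le H(b\mid Y)\le\sum_{a\in S}H(b_a\mid Y)\le|S|-\sum_{a\in S}p_a .
\]
Thus $\sum_ap_a\le L$. If we give the pivot the bit $0$, then $J$ fails to
cancel $i$ exactly when the value of $Y$ determines $b_{a_0}$. For a given
pivot $a_0$, this has probability at most $2p_{a_0}$. The conditional failure
probability is therefore at most $2L/|S|$. Finally, $|S|-1$ is binomial with
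parameters $B-1$ and $\theta$, so
$\E[1/|S|]=(1-(1-\theta)^B)/(\theta B)$. This proves \eqref{eq:cancel}.

\medskip\noindent
{\bf Step 4: Disjoint Cancellations.}\quad
For a given configuration, let $\theta_i$ be the least $\theta\in[0,1]$ for
which a $\theta$-random set cancels $i$ with probability at least $1/2$. Put
$\theta_i=1$ if there is no such $\theta$. By \eqref{eq:cancel} and Markov's
inequality, a random configuration and a uniform $i$ satisfy
$\Pr[\theta_i>\theta]\le4L/(\theta B)$. Since $4L\le B\le2^m$,
\[
\E\sum_{i=1}^q\theta_i
\le q\int_0^1\min\Bigl\{1,\frac{4L}{\theta B}\Bigr\}d\theta
=\frac{4Lq}{B}\Bigl(1+\ln\frac B{4L}\Bigr)
\le\frac{4Lq\ln B}{B}\le\frac{3Lqm}{B}=\frac1{2m}.
\]
With probability at least $1/2$, therefore, $\sum_i\theta_i<1/m$. Fix such a
configuration. Each $\theta_i$ is less than $1$, so a $\theta_i$-random set
cancels $i$ with probability at least $1/2$.

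Independently assign each non-pivot row to at most one of the sets
$J_1,\dots,J_q$, choosing $J_i$ with probability $m\theta_i$. The set $J_i$ is
$m\theta_i$-random, so it stochastically dominates a union of $m$ independent
$\theta_i$-random sets. It fails to cancel $i$ with probability at most
$2^{-m}$. Since $q<2^m$, some assignment succeeds for every $i$, and the block
is good. \qed

\end{document}
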